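\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\def\R{{\mathbb R}}
\def\tx{\tilde{x}}
\def\tl{\tilde{\lambda}}
\def\he{\hat{e}}
\def\hu{\hat{u}}
\def\eps{\epsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal Nonconvex Composite Optimization\\ by Multiplier Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many problems in learning and control minimize $f(x)+g(c(x))$, where $f$ and $c$ are smooth, the Jacobian of $c$ has full row rank, and $g$ is nonsmooth. Lagrangian methods can find an $\eps$-stationary point in $O(\eps^{-2})$ iterations. However, the optimal dependence on the condition number $h$ of the Jacobian has been known only for convex $g$ and affine $c$. In this paper, we determine it for nonconvex $g$ and nonlinear $c$. The number of Jacobian-vector products is of order $h\eps^{-2}$ when $g$ is convex, $h^{3/2}\eps^{-2}$ when $g$ is nonconvex and separable, and $h^2\eps^{-2}$ in general. We also obtain the interpolation for weakly convex $g$. One algorithm attains all these rates. It adapts the multiplier reset of stochastic variance-reduced ADMM. The matching lower bounds hold for all deterministic algorithms, except in the separable case, where they hold for zero-respecting algorithms.
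\end{abstract}

\section{Introduction}

Structured models are often fitted by penalizing or constraining a transform of the parameter. Examples include total variation with a nonconvex penalty, analysis sparsity with the $\ell_0$-norm, and learning under nonlinear equality constraints. On large problems, the Jacobian of the transform cannot be factorized, and is accessed only through products with vectors. The number of these products depends on both the target accuracy and the condition number $h$ of the Jacobian. The latter can be large. For the difference operator on a signal of length $d$, it is of order $d$.

For convex problems, the role of $h$ is well understood. With a strongly convex objective and affine constraints, the optimal number of products is linear in $h$ \cite{salim}. This remains true, up to a logarithmic factor, when the loss is nonconvex but the regularizer is convex \cite{llx}. In both cases, acceleration improves the dependence from $h^2$ to $h$.

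Much less is known when the regularizer is nonconvex. The alternating direction method of multipliers (ADMM) and related Lagrangian methods still converge when the Jacobian has full row rank \cite{lipong,zk,bst,bcn}. However, the multiplier no longer solves a concave dual problem, and so the usual route to acceleration is closed. To the best of our knowledge, it has remained open whether acceleration in $h$ is possible, and no lower bound beyond that for convex regularizers is known.

Our starting point is the stochastic variance-reduced ADMM (SVRG-ADMM) of Zheng and Kwok \cite{zk}. On strongly convex problems, it discards the multiplier after each stage and recomputes it from the gradient at a snapshot. Full row rank then turns a bound on the primal error into a bound on the dual error. This step does not involve the regularizer at all. We use it to replace the nonsmooth problem by one whose upper curvature is of order $h^2$, independently of the accuracy. What remains is to decide how far one can move before the nonconvexity of the regularizer matters.

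In this paper, we show that there are three answers. Convex regularizers cost $h$, even under a nonlinear transform. General nonconvex regularizers cost $h^2$, so acceleration is impossible. Separable nonconvex regularizers, which include the $\ell_0$, capped-$\ell_1$, MCP and SCAD penalties, cost $h^{3/2}$. Each rate comes with a matching lower bound. Moreover, the number of gradients of the loss does not depend on $h$.

\noindent{\bf Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, and $A^\dagger$ is the pseudoinverse of $A$. The set $\partial g$ is the regular subdifferential \cite{rw}. A function $g$ is separable if $g(y)=\sum_jg_j(y_j)$. All constants hidden by $O$, $\Omega$ and $\Theta$ in our results are absolute.

\section{Related Work}

Consider the problem
\begin{equation}\label{eq:problem}
\min_x\;F(x)\equiv f(x)+g(c(x)),
\end{equation}
where $c:\R^d\to\R^{\tilde d}$ has Jacobian $J(x)$. With the constraint $y=c(x)$, its augmented Lagrangian is
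\[
\mathcal L(x,y,\lambda)=f(x)+g(y)+\lambda^T(c(x)-y)+\frac\rho2\|c(x)-y\|^2 .
\]
ADMM decreases $\mathcal L$ in $y$ and in $x$, and then takes an ascent step in $\lambda$. For affine $c$ and nonconvex $g$, it is analyzed in \cite{lipong}, with variance reduction in \cite{zk}, and without linear solves in \cite{bcn}. Nonlinear maps with a uniformly surjective Jacobian are treated in \cite{bst}. Recent ADMM variants with a finite penalty include \cite{fixed,si}. Other approaches are variable smoothing \cite{bw} and the inexact augmented Lagrangian method (iALM) \cite{ialm}.

The closest work on complexity is that of Liu, Lin and Xu \cite{llx}. For affine $c$ and convex $g$, they prove a lower bound of order $h\eps^{-2}$ under a linear-span restriction, and match it up to a logarithmic factor. An earlier result of this kind for consensus constraints is in \cite{sunhong}.

The reset in \cite{zk} is, in unscaled form, $\lambda\leftarrow\Lambda(\tx)$, where $\tx$ is the snapshot and
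\begin{equation}\label{eq:reset}
\Lambda(x)=-(J(x)^T)^\dagger\nabla f(x).
\end{equation}
For equality constraints, this is the least-squares multiplier of Fletcher \cite{fletcher}, whose exact penalty function is analyzed in \cite{geb}. Its use in \cite{zk} is for a general convex $g$, and only once per stage. The nonconvex algorithm in \cite{zk} does not reset.

We also borrow three other ideas. Smooth weakly convex functions can be minimized by accelerating convex subproblems \cite{cdhs18}. Steps of bounded length make recursive gradient estimates accurate \cite{sarah,spider}. Lower bounds can be obtained from chains of coordinates that are revealed one at a time and hidden by a rotation \cite{cdhs}.

\section{Integrating Multiplier Resets with Trust-Region Steps}

We make the following assumptions on (\ref{eq:problem}).

\begin{assumption}\label{a:smooth}
$\nabla f$ is $L_f$-Lipschitz, $J$ is $L_c$-Lipschitz, and $\|\nabla f\|\le G$. If $c$ is affine, we allow $G=\infty$ and set $GL_c=0$.
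\end{assumption}

\begin{assumption}\label{a:rank}
$\sigma^2I\preceq J(x)J(x)^T\preceq M^2I$ for all $x$, where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{a:g}
$g$ is proper and lower semicontinuous, and $g+\frac\omega2\|\cdot\|^2$ is convex, where $\omega=\infty$ means that no convexity is assumed. The initial point satisfies $F(x_0)-F_*\le\Delta$, where $F_*=\inf F$.
\end{assumption}

Let $h=M/\sigma$, and fix a positive $\ell\ge L_f+GL_c/\sigma$. For affine $c$, one can take $\ell=L_f$. We call $(x,y,u)$ an \emph{$\eps$-KKT point} if
\begin{equation}\label{eq:kkt}
u\in\partial g(y),\qquad\|\nabla f(x)+J(x)^Tu\|\le\eps,\qquad\|c(x)-y\|\le\sigma\eps/\ell .
\end{equation}
For $\eps\le G$, the last condition can be made exact. There is then an $x'$ within $\eps/\ell$ of $x$ with $c(x')=y$ and $\|\nabla f(x')+J(x')^Tu\|\le3\eps$ (Appendix~\ref{app:reset}).

An $f$-call returns $f(x)$ and $\nabla f(x)$. A $c$-call takes $(x,w,u)$ and returns $c(x)$, $J(x)w$ and $J(x)^Tu$. A $g$-call takes $z$ and any $\tau>0$, and returns a global minimizer of $g+\frac\tau2\|\cdot-z\|^2$ with its value, if one exists. In the separable case, the scalar functions $g_j$ are given explicitly, and only $f$-calls and $c$-calls are counted.

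\subsection{Resetting the Multiplier}

The following Proposition collects the properties of (\ref{eq:reset}). None of them needs convexity.

\begin{prop}\label{p:reset}
For all $x,x',y,u$, with $r=c(x)-y$,
\begin{align}
\|u-\Lambda(x)\|&\le\|\nabla f(x)+J(x)^Tu\|/\sigma,\label{eq:r1}\\
\|\Lambda(x')-\Lambda(x)\|&\le(2\ell/\sigma)\|x'-x\|,\label{eq:r2}\\
F_*&\le f(x)+g(y)+\Lambda(x)^Tr+\frac{\ell}{2\sigma^2}\|r\|^2.\label{eq:r3}
\end{align}
\end{prop}

We fix $\rho=20\ell/\sigma^2$, and define
\[
e(z)=\min_y\;g(y)+\frac\rho2\|y-z\|^2,\qquad
V(x,\lambda)=\min_y\mathcal L(x,y,\lambda)=f(x)+e\Big(c(x)+\frac\lambda\rho\Big)-\frac{\|\lambda\|^2}{2\rho}.
\]
By (\ref{eq:r3}), the set $\prox(z)$ of minimizers defining $e(z)$ is nonempty. Each $y\in\prox(z)$ satisfies $\rho(z-y)\in\partial g(y)$. Inequality (\ref{eq:r3}) also shows that $V$ cannot fall much below $F_*$ while $\lambda$ is close to $\Lambda(x)$. Thus, it suffices to decrease $V$ and to keep the multiplier near its reset value.

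\subsection{Models of the Regularizer}

The envelope $e$ may be nonconvex and nonsmooth. We call a differentiable function $\he$ a \emph{$\nu$-model at $z$} if the following hold.
\begin{enumerate}
\item[(M1)] $\he\ge e$ and $\he(z)=e(z)$.
\item[(M2)] Both $\frac\rho2\|\cdot\|^2-\he$ and $\he+\frac{\nu}{2M^2}\|\cdot\|^2$ are convex.
\item[(M3)] For every $\zeta$, one can compute $y$ and $u\in\partial g(y)$ such that
\[
\|u-\nabla\he(\zeta)\|\le\frac{\nu}{M^2}\|\zeta-z\|,\qquad
\|\rho(\zeta-y)-\nabla\he(\zeta)\|\le\frac{\nu}{\sigma M}\|\zeta-z\|.
\]
\end{enumerate}
A smaller $\nu$ will allow longer steps. Note that the second bound in (M3) is $h$ times looser than the first. Misplacing $y$ is cheaper than misplacing $u$.

\subsubsection{General Regularizers}
Pick $y\in\prox(z)$, and let $\he(\zeta)=g(y)+\frac\rho2\|\zeta-y\|^2$. This is the model used by ADMM.

\subsubsection{Weakly Convex Regularizers}
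If $\omega\le\rho/2$, let $\he=e$.

\subsubsection{Separable Regularizers}
Here, $e=\sum_je_j$. Let $U_j(t)=\rho(t-\prox_j(t))$, and pick $u_j^0\in U_j(z_j)$. We make the derivative of $e_j$ monotone by taking its running extremum away from $z_j$:
\begin{equation}\label{eq:hull}
\phi_j(t)=\begin{cases}\max\big(\{u_j^0\}\cup U_j((z_j,t])\big),&t\ge z_j,\\ \min\big(\{u_j^0\}\cup U_j([t,z_j))\big),&t<z_j,\end{cases}
\qquad \he(\zeta)=e(z)+\sum_j\int_{z_j}^{\zeta_j}\phi_j(t)\,dt .
\end{equation}
Every value of $\phi_j$ is an exact subgradient of $g_j$, taken at a nearby point. Separability allows these points to be chosen independently for the different coordinates. Hence, all of the model error is of the cheaper kind. For the $\ell_0$, capped-$\ell_1$, MCP and SCAD penalties, $U_j$ is piecewise affine with a bounded number of pieces, and evaluating $\phi_j$ takes $O(1)$ operations.

\begin{prop}\label{p:model}
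The three functions above are $\nu$-models with $\nu=20\ell h^2$, $\nu=\max\{\ell,2\omega M^2\}$ and $\nu=20\ell h$, respectively. In each case, $\ell\le\nu\le\rho M^2$.
\end{prop}

\subsection{Convergence Analysis}

Algorithm~\ref{alg} uses the applicable model with the smallest $\nu$. Each stage computes one gradient of $f$, resets the multiplier, and takes $m$ short steps. Unlike in \cite{zk}, the new multiplier is phased in over the stage. In this way, each step pays for only a $1/m$ fraction of the change.

\begin{algorithm}[ht]
\caption{Nonconvex composite optimization with multiplier resets.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\tx_1=x_0$, $\theta=\eps/40$, $m=\lceil\nu/\ell\rceil$, $\delta=\theta/(\ell m)$.
\STATE compute $\tl_0$ with $\|\tl_0-\Lambda(x_0)\|\le2\theta/\sigma$;
\FOR{$s=1,2,\dots$}
\STATE $x\leftarrow\tx_s$; obtain $v$ with $\|v-\nabla f(\tx_s)\|\le\theta$;
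\STATE obtain $\tl_s$ by $\lceil2h\rceil$ Chebyshev iterations on $J(\tx_s)J(\tx_s)^T\lambda=-J(\tx_s)v$, started at $\tl_{s-1}$;
\FOR{$t=0,\dots,m-1$}
\STATE $\lambda\leftarrow\tl_{s-1}+\frac tm(\tl_s-\tl_{s-1})$; $A\leftarrow J(x)$; $z\leftarrow c(x)+\lambda/\rho$; let $\he$ be the model at $z$;
\STATE find $w$ satisfying (\ref{eq:sub}); $\hu\leftarrow\nabla\he(z+Aw)$; $p\leftarrow v+A^T\hu$;
\STATE $x\leftarrow x+w$;
\STATE {\bfseries if} $\|p\|\le20\theta$ {\bfseries then return} $x$ and the pair $(y,u)$ given by (M3) at $\zeta=z+Aw$;
\ENDFOR
\STATE $\tx_{s+1}\leftarrow x$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

In step~8, let $\psi(w)=v^Tw+\he(z+Aw)+\frac\nu2\|w\|^2$, and let $\mathcal N(w)$ be the normal cone of the ball $\{\|w\|\le\delta\}$. We require
\begin{equation}\label{eq:sub}
\|w\|\le\delta,\qquad\dist(0,\nabla\psi(w)+\mathcal N(w))\le\theta .
\end{equation}
Two known results are used to implement steps 2, 5 and 8.
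\begin{itemize}
\item On a symmetric system with spectrum in $[\sigma^2,M^2]$, $K$ Chebyshev iterations multiply the Euclidean error by at most $2e^{-2K/h}$ \cite{saad}.
\item Consider the sum of a convex function with $L$-Lipschitz gradient and a closed convex function. From a point within distance $D$ of a minimizer, FISTA followed by FISTA-G finds a point having a subgradient of norm $O(LD/K^2)$, using $O(K)$ proximal gradient steps \cite{lpr}.
\end{itemize}

The following shows that the decrease from a step dominates the cost of moving the multiplier.

\begin{prop}\label{p:descent}
Let $\eps\le G$. Consider any inner iteration, and let $x^+=x+w$ and $\lambda^+=\lambda+(\tl_s-\tl_{s-1})/m$. Then,
\begin{equation}\label{eq:descent}
F_*-\theta^2/\ell\le V(x^+,\lambda^+)\le V(x,\lambda)-\delta\big(\tfrac23\|p\|-9\theta\big).
\end{equation}
If $\|p\|\le20\theta$, the returned triple is an $\eps$-KKT point.
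\end{prop}

The complexity is governed by the quantity
\begin{equation}\label{eq:mu}
\mu=\begin{cases}\max\{\ell,\min\{\omega M^2,\ell h\}\}&\text{for the class of separable }g,\\ \max\{\ell,\min\{\omega M^2,\ell h^2\}\}&\text{for the class of all }g.\end{cases}
\end{equation}

\begin{theorem}\label{t:upper}
Let Assumptions~\ref{a:smooth}--\ref{a:g} hold, and $\eps\le\min\{G,\sqrt{\ell\Delta}\}$. With $v=\nabla f(\tx_s)$, Algorithm~\ref{alg} returns an $\eps$-KKT point within $400\ell\Delta/\eps^2+2$ stages. It uses one $f$-call per stage, and the total number of other calls is
\[
O\left(\frac{h\sqrt{\ell\mu}\,\Delta}{\eps^2}+h\log\Big(2+\frac{\|\nabla f(x_0)\|}{\eps}\Big)\right).
\]
\end{theorem}

The leading term is $\ell\Delta/\eps^2$ multiplied by $h$ for convex $g$, by at most $h^{3/2}$ for separable $g$, and by at most $h^2$ in general. The logarithmic term is the one-time cost of step~2. No boundedness of the iterates or multipliers is assumed.

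For constrained problems, Assumption~\ref{a:rank} is only needed near the feasible set. For equality constraints, it is then a uniform version of the linear independence constraint qualification.

\begin{corollary}\label{c:local}
Let $g$ be the indicator of a closed set $\mathcal Y\ni c(x_0)$, and $\Delta\ge f(x_0)-\inf f$. Suppose that Assumption~\ref{a:rank} holds only where $\dist(c(x),\mathcal Y)\le r_0$. If, in addition, $\ell\ge\sigma^2\Delta/r_0^2$ and $\eps\le10\ell r_0/M$, then Theorem~\ref{t:upper} still holds.
\end{corollary}

\subsection{Comparison with Existing Methods}

Table~\ref{tab} summarizes the guarantees. The first two methods do not need all of Assumption~\ref{a:rank}, but have a worse dependence on $\eps$. For SVRG-ADMM with stepsize $\eta$, the constant in \cite[Theorem~3]{zk} is at least $12\eta\rho^2M^4$. Its conditions require $\eta\rho\sigma^2\ge36$ and $\rho\sigma^2\ge4L_f$, so this constant is at least of order $L_fh^4$. Compared with \cite{llx}, Theorem~\ref{t:upper} removes the logarithm from the leading term, and allows nonlinear $c$ and nonconvex $g$. For affine $c$, a bound of order $h^2$ may be implicit in the descent inequality of \cite{bcn}. We know of no earlier method that improves on $h^2$ for all separable $g$.

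\begin{table}[ht]
\caption{Guarantees for (\ref{eq:problem}). Here, $\tilde O$ hides logarithmic factors, and only leading terms are shown.}\label{tab}
\centering
\begin{tabular}{llll}\hline
method&$c$&$g$&cost\\\hline
iALM \cite{ialm}&nonlinear&equality constraints&$\tilde O(\eps^{-3})$\\
variable smoothing \cite{bw}&affine&weakly convex, Lipschitz&$O(\eps^{-3})$\\
SVRG-ADMM \cite{zk}&affine&nonconvex&$O(\eps^{-2})$, with constant at least $L_fh^4$\\
inexact proximal gradient \cite{llx}&affine&convex&$\tilde O(h\ell\Delta\eps^{-2})$\\\hline
Algorithm~\ref{alg}&nonlinear&convex&$O(h\ell\Delta\eps^{-2})$\\
&nonlinear&nonconvex, separable&$O(h^{3/2}\ell\Delta\eps^{-2})$\\
&nonlinear&nonconvex&$O(h^2\ell\Delta\eps^{-2})$\\\hline
\end{tabular}
\end{table}

\subsection{Finite Sums and Space Requirement}

Suppose that $f=\frac1n\sum_{i=1}^nf_i$, where each $\nabla f_i$ is $L_f$-Lipschitz. In step~4, compute the full gradient every $Q$ stages, starting with the first. In the other stages, add to the previous $v$ the average of $\nabla f_i(\tx_s)-\nabla f_i(\tx_{s-1})$ over $b$ independent uniform samples, as in \cite{sarah,spider}.

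\begin{corollary}\label{c:sum}
Let $\eta\in(0,1)$, $S=\lceil400\ell\Delta/\eps^2\rceil+2$, $\beta=\ln(2S/\eta)$, $Q=\lceil\sqrt{n/\beta}\rceil$ and $b=\lceil8Q\beta\rceil$. With probability at least $1-\eta$, the conclusion of Theorem~\ref{t:upper} holds with the $f$-calls replaced by $O(n+\sqrt{n\beta}\,\ell\Delta/\eps^2)$ component gradients.
\end{corollary}

Only a constant number of vectors is stored, whatever the value of $n$.

\section{Lower Bounds}

Separability is destroyed by rotations, so in that case we use a standard restriction \cite{cdhs}. An algorithm is \emph{zero-respecting} if it starts at $x_0=0$, and all vectors that it submits or outputs vanish outside the coordinates known so far. A coordinate becomes known when it is nonzero in a vector returned by an $f$-call or $c$-call. Besides, coordinate $j$ of $y$ is known from the start unless $\prox_j(0)=\{0\}$. Arbitrary computations on the known coordinates are allowed. Algorithm~\ref{alg}, started at zero, is zero-respecting.

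\begin{theorem}\label{t:lower}
Let $\ell,\Delta,M>0$, $h\ge9$, $\omega\in[0,\infty]$ and $\eps^2\le\ell\Delta/C_0$, where $C_0=3\cdot10^5$. Finding an $\eps$-KKT point of every problem satisfying Assumptions~\ref{a:smooth}--\ref{a:g} requires, in the worst case, at least
\[
\frac{h\sqrt{\ell\mu}\,\Delta}{C_0\,\eps^2}
\]
$c$-calls, with $\mu$ as in (\ref{eq:mu}). This holds
\begin{enumerate}
\item for the class of all $g$, for every deterministic algorithm with any fixed finite budget of $f$-calls and $g$-calls;
\item for the class of separable $g$, for every zero-respecting algorithm.
\end{enumerate}
\end{theorem}

Hence, the leading term in Theorem~\ref{t:upper} is optimal for every $\omega$. Its number of $f$-calls is also optimal, already for $g=0$ \cite{cdhs}.

\begin{remark}
The hard problems have linear $c$ and $L_f=\ell$. Thus, tightness is in terms of $\ell$, and not of its two summands separately. In these problems, $g$ is a smooth function plus the indicator of a box, so the bound also holds for the limiting and Clarke subdifferentials. When $\mu>\ell$, the loss $f$ is a convex quadratic.
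\end{remark}

The construction has a mechanical interpretation. A chain of $k$ stiff springs carries a force to a switch. Closing the switch releases a new force into the next chain. At a KKT point, the forces are balanced, so every switch must be closed. However, the displacements are tiny, and little objective value is spent at each switch. A switch that couples two coordinates inside $g$ can have a very short travel. When $g$ is separable, the coupling must instead pass through another row of the matrix, which has some slack. The travel must then exceed this slack, and this is where $h^2$ becomes $h^{3/2}$.

\section{Conclusion}

This paper determined how conditioning affects the cost of nonconvex composite optimization. Resetting the multiplier from a snapshot gradient gives optimal methods for convex, separable and general regularizers, with exponents $1$, $3/2$ and $2$ in the condition number. The results are theoretical, and the constants have not been optimized. Two extensions of the lower bounds remain open: to randomized algorithms, and to algorithms for separable regularizers that are not zero-respecting.

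\appendices

\section{Proof of Proposition~\ref{p:reset}}\label{app:reset}

Let $B=(J^T)^\dagger=(JJ^T)^{-1}J$ at $x$. Then $BJ^T=I$ and $\|B\|\le1/\sigma$. Hence, $u-\Lambda(x)=B(\nabla f(x)+J^Tu)$, which gives (\ref{eq:r1}). Also, $\|\Lambda(x)\|\le G/\sigma$.

Use primes for quantities at $x'$. The vector $a=\nabla f(x)+J^T\Lambda$ is the projection of $\nabla f(x)$ onto the kernel of $J$. Thus, $\|a\|\le G$ and $B'a=(J'J'^T)^{-1}(J'-J)a$. Moreover,
\[
\Lambda-\Lambda'=B'\big[a+\nabla f(x')-\nabla f(x)+(J'-J)^T\Lambda\big].
\]
Its norm is at most $(L_f/\sigma+2GL_c/\sigma^2)\|x'-x\|$, which gives (\ref{eq:r2}).

For any $\bar x$ and $y$, the equation $\dot X=J(X)^\dagger(y-c(\bar x))$, $X(0)=\bar x$, has a bounded continuous right side. It therefore has a solution on $[0,1]$, and
\begin{equation}\label{eq:ode}
c(X(1))=y,\qquad\|X(1)-\bar x\|\le\|c(\bar x)-y\|/\sigma.
\end{equation}
Take $\bar x=x+w$ with $w=-J^\dagger r$. Then $\|w\|\le\|r\|/\sigma$, $\nabla f(x)^Tw=\Lambda^Tr$, and $\|c(\bar x)-y\|\le L_c\|w\|^2/2$. Therefore,
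\[
f(X(1))\le f(x+w)+\frac{GL_c}{2\sigma}\|w\|^2\le f(x)+\Lambda^Tr+\frac\ell2\|w\|^2 .
\]
Adding $g(y)$ gives (\ref{eq:r3}).

Finally, at an $\eps$-KKT point with $\eps\le G$, (\ref{eq:r1}) gives $\|u\|\le2G/\sigma$. Applying (\ref{eq:ode}) at $\bar x=x$ moves $x$ by at most $\eps/\ell$. This changes $\nabla f+J^Tu$ by at most $2\eps$, as claimed after (\ref{eq:kkt}). \qed

\section{Proof of Proposition~\ref{p:model}}

The function $e-\frac\rho2\|\cdot\|^2$ is finite and is an infimum of affine functions, so it is concave. Wherever $e$ is differentiable, $\nabla e(\zeta)=\rho(\zeta-y)$ for every $y\in\prox(\zeta)$.

\emph{General $g$.} (M1) and (M2) are immediate. For (M3), take the chosen $y$ and $u=\rho(z-y)$. The two errors are $\rho\|\zeta-z\|$ and $0$. Hence, $\nu=\rho M^2=20\ell h^2$ suffices.

\emph{Weakly convex $g$.} As $\omega\le\rho/2$, the quadratic form $\frac\rho2\|\zeta-y\|^2+\omega\|\zeta\|^2-\frac\omega2\|y\|^2$ is nonnegative, and thus jointly convex. Adding $g(y)+\frac\omega2\|y\|^2$ and minimizing over $y$ shows that $e+\omega\|\cdot\|^2$ is convex. Together with the concavity above, this gives differentiability and (M2). With $y\in\prox(\zeta)$ and $u=\rho(\zeta-y)$, both errors in (M3) vanish.

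\emph{Separable $g$.} The map $\prox_j$ is monotone, and has a closed and locally bounded graph \cite[Theorem~1.25 and Proposition~12.19]{rw}. Monotonicity gives
\begin{equation}\label{eq:onesided}
u'-u\le\rho(t'-t)\quad\text{for }t<t',\ u\in U_j(t),\ u'\in U_j(t').
\end{equation}
Consider $t>z_j$. By (\ref{eq:onesided}), any limit of values in $U_j(t')$ as $t'\downarrow z_j$ is at most $u_j^0$. With the closed graph, this shows that the maximum in (\ref{eq:hull}) is attained. By definition, $\phi_j$ is nondecreasing on $[z_j,\infty)$, and by (\ref{eq:onesided}) it is $\rho$-Lipschitz there. Also, $\phi_j\ge e_j'$ almost everywhere on this interval. The symmetric argument applies on $(-\infty,z_j]$, where $\phi_j\le e_j'$ almost everywhere. As $e_j$ is locally Lipschitz, integration gives (M1). Moreover, $\he$ is convex with $\rho$-Lipschitz gradient, which gives (M2).

Given $\zeta$, attainment provides $t_j$ between $z_j$ and $\zeta_j$, and $y_j\in\prox_j(t_j)$, such that $\phi_j(\zeta_j)=\rho(t_j-y_j)$. By separability, $y\in\prox(t)$. Hence, $u=\nabla\he(\zeta)=\rho(t-y)$ belongs to $\partial g(y)$. The two errors in (M3) are $0$ and $\rho\|\zeta-t\|\le\rho\|\zeta-z\|$. Thus, $\nu=\rho\sigma M=20\ell h$ suffices. \qed

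\section{Proof of Proposition~\ref{p:descent}}

Let $R=m\delta=\theta/\ell$. The choice of parameters and $\eps\le G$ give
\begin{equation}\label{eq:small}
\ell\delta\le\nu\delta\le\theta,\qquad L_c\delta\le L_cR\le\sigma/40.
\end{equation}
All iterates of stage $s$ lie within distance $R$ of $\tx_s$. On this ball, $\|v-\nabla f\|\le2\theta$.

\emph{The multipliers.} Suppose that $\|\tl_{s-1}-\Lambda(\tx_s)\|\le4\theta/\sigma$, which holds for $s=1$. The solution of the system in step~5 is within $\theta/\sigma$ of $\Lambda(\tx_s)$. The initial error is thus at most $5\theta/\sigma$, and it is multiplied by at most $2e^{-4}<1/5$. Hence, $\|\tl_s-\Lambda(\tx_s)\|\le2\theta/\sigma$. By (\ref{eq:r2}), the supposition then holds for $s+1$. Using (\ref{eq:r2}) once more, in every inner iteration,
\begin{equation}\label{eq:track}
\|\lambda-\Lambda(x)\|\le\frac{6\theta}\sigma,\qquad\|\lambda^+-\Lambda(x^+)\|\le\frac{6\theta}\sigma,\qquad\|\lambda^+-\lambda\|\le\frac{6\theta}{\sigma m}=\frac{6\ell\delta}{\sigma}.
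\end{equation}
For any $y$ and $r=c(x^+)-y$, (\ref{eq:r3}) and (\ref{eq:track}) give
\begin{equation}\label{eq:floor}
\mathcal L(x^+,y,\lambda^+)\ge F_*-\frac{6\theta}\sigma\|r\|+\frac{19\ell}{2\sigma^2}\|r\|^2\ge F_*-\frac{\theta^2}\ell .
\end{equation}
This is the first inequality in (\ref{eq:descent}). From (\ref{eq:r1}) and (\ref{eq:track}), we also have
\begin{equation}\label{eq:uhat}
\|\hu-\Lambda(x)\|\le(\|p\|+2\theta)/\sigma,\qquad\|\hu-\lambda\|\le(\|p\|+8\theta)/\sigma .
\end{equation}

\emph{Decrease of the model.} By (\ref{eq:sub}), some $a\in\mathcal N(w)$ satisfies $\|p+\nu w+a\|\le\theta$. Then $a^Tw=\delta\|a\|$ and $\|a\|\ge\|p\|-2\theta$. Since $\psi$ is convex by (M2),
\[
\psi(0)-\psi(w)\ge-\nabla\psi(w)^Tw\ge\delta\|a\|-\theta\delta\ge\delta\|p\|-3\theta\delta .
\]
As $f(x^+)\le f(x)+v^Tw+2\theta\delta$ and $\psi(0)=e(z)$,
\begin{equation}\label{eq:dec}
f(x^+)+\he(z+Aw)\le f(x)+e(z)-\delta\|p\|+5\theta\delta .
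\end{equation}

\emph{Decrease of $V$.} Let $q=c(x^+)-c(x)-Aw$ and $\varpi=\lambda^+-\lambda$. By (\ref{eq:small}), $\|q\|\le L_c\delta^2/2\le\sigma\delta/80$. By (M1) and (M2),
\[
e(c(x^+)+\lambda^+/\rho)\le\he(z+Aw)+\hu^T(q+\varpi/\rho)+\frac\rho2\|q+\varpi/\rho\|^2 .
\]
Expanding $\|\lambda+\varpi\|^2$ and using (\ref{eq:dec}),
\[
V(x^+,\lambda^+)-V(x,\lambda)\le-\delta\|p\|+5\theta\delta+\frac{(\hu-\lambda)^T\varpi}{\rho}+(\hu+\varpi)^Tq+\frac\rho2\|q\|^2 .
\]
By (\ref{eq:track}) and (\ref{eq:uhat}), $\|\hu+\varpi\|\le(G+\|p\|+8\theta)/\sigma$. The last three terms are therefore at most
\[
\frac{3\delta}{10}(\|p\|+8\theta),\qquad\frac{\theta\delta}2+\frac\delta{80}(\|p\|+8\theta),\qquad\frac{\theta\delta}{640},
\]
respectively. Summing gives the second inequality in (\ref{eq:descent}).

\emph{Termination.} Let $\|p\|\le20\theta$ and $\zeta=z+Aw$. Since $\|\zeta-z\|\le M\delta$, the two errors in (M3) are at most $\theta/M$ and $\theta/\sigma$. Thus, $\|v+A^Tu\|\le21\theta$, and (\ref{eq:r1}) gives $\|u\|\le(G+23\theta)/\sigma$. Hence,
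\[
\|\nabla f(x^+)+J(x^+)^Tu\|\le23\theta+L_c\delta\|u\|\le25\theta\le\eps .
\]
Finally, $c(x^+)-y=q+(\zeta-y-\hu/\rho)+(\hu-\lambda)/\rho$. Its norm is at most $\sigma R/80+29\theta/(\rho\sigma)\le\sigma\eps/\ell$. \qed

\section{Proofs of Theorem~\ref{t:upper} and the Corollaries}

\emph{Theorem~\ref{t:upper}.} Initially, $V\le F(x_0)$, and the pair $(x,\lambda)$ is carried unchanged from the end of one stage to the start of the next. By (\ref{eq:descent}), each nonterminal iteration decreases $V$ by at least $4\theta\delta$. Each completed stage thus decreases it by at least $4\theta^2/\ell$. As $V\ge F_*-\theta^2/\ell$, at most $400\ell\Delta/\eps^2+1/4$ stages are completed.

By (M2), $\nabla\psi$ is $2\rho M^2$-Lipschitz. Since $\nu\delta\le\theta$, the result of \cite{lpr} gives (\ref{eq:sub}) in $O(\sqrt{\rho M^2/\nu})$ steps from $w=0$. Each takes $O(1)$ calls. With $m\le2\nu/\ell$, a stage takes $O(h\sqrt{\nu/\ell})$ calls, including step~5. Proposition~\ref{p:model} shows that the smallest applicable $\nu$ is at most $20\mu$. Step~2 is done by Chebyshev iteration from zero, and gives the logarithmic term. \qed

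\emph{Corollary~\ref{c:local}.} Apart from (\ref{eq:r3}), the proofs use Assumption~\ref{a:rank} only at the iterates. At a point where it holds, $\inf f\le f(x-J^\dagger r)$ gives (\ref{eq:r3}) with $\inf f$ in place of $F_*$. We show by induction that every inner iteration starts with $\dist(c(x),\mathcal Y)\le r_0/2$. A step changes $c$ by at most $2MR\le r_0/2$, so Assumption~\ref{a:rank} holds at $x^+$. If the algorithm continues, then $V(x^+,\lambda^+)\le f(x_0)$. Apply (\ref{eq:floor}) at the minimizing $y$, and put $a=\|r\|\sqrt{\ell/\Delta}/\sigma$. This gives $9.5a^2-0.15a\le1$. Hence, $a\le1/2$ and $\|r\|\le r_0/2$. \qed

\emph{Corollary~\ref{c:sum}.} A martingale in a Euclidean space, started at zero and with increments bounded by $d_1,d_2,\dots$, reaches norm $\theta$ with probability at most $2\exp(-\theta^2/(2\sum_id_i^2))$ \cite[Theorem~3.5]{pinelis}. Since $\|\tx_s-\tx_{s-1}\|\le R$, the error $v-\nabla f(\tx_s)$ is a sum of at most $Qb$ martingale increments, each of norm at most $2\theta/b$. Thus, step~4 fails with probability at most $2\exp(-b/(8Q))\le\eta/S$ in each stage. Take a union bound over $S$ stages. If $Q>1$, the number of gradients is at most $n+S(n/Q+2b)$. If $Q=1$, it is at most $Sn$, and $n\le\beta$. Both are $O(n+S\sqrt{n\beta})$. \qed

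\section{Proof of Theorem~\ref{t:lower}}

\subsection{Construction}

Replacing $(c,g)$ by $(3c/M,\,g(M\cdot/3))$ preserves $h$, $\ell$, $\omega M^2$ and (\ref{eq:kkt}). We may therefore take $M=3$. Set
\[
\kappa=\frac9h=3\sigma\le1,\qquad k=\big\lceil h\sqrt{\ell/\mu}\big\rceil\le2h\sqrt{\ell/\mu},\qquad N=\Big\lfloor\frac{\mu\Delta}{C_0\eps^2}\Big\rfloor\ge1,
\]
\[
\gamma=\frac\mu{1000},\qquad P=8\eps,\qquad\alpha=\frac{2P}\gamma,\qquad B=\alpha+\frac{5k^2\eps}\ell .
\]
Let $H(0)=0$ and $H'(t)=\min\{\max\{\gamma t,0\},P\}$.

Both $x$ and $y$ are indexed by the same set of \emph{nodes} and \emph{links}. For $1\le i\le N$, the nodes are $b_{i-1}$, $a_i$ and $\xi_{ij}$ for $1\le j<k$. The links are $r_{ij}$ for $1\le j\le k$, and $z_i$ for $i<N$. We write $x(a_i)$ for a coordinate, and abbreviate $x(\xi_{i0})=x(b_{i-1})/\sqrt k$ and $x(\xi_{ik})=x(a_i)/\sqrt k$. With the nodes listed first, let $c(x)=Ax$, where
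\[
A=\begin{bmatrix}I&0\\C&\kappa I\end{bmatrix},\qquad(Ax)(r_{ij})=x(\xi_{i,j-1})-x(\xi_{ij})+\kappa x(r_{ij}).
\]
The rows $z_i$ of $C$ are zero, except in Variant~II below. Let $f_0(x)$ be $\ell/2$ times the sum of squares of the link coordinates. Let $g_0(y)=-Py(b_0)$ on the set
\[
y(r_{ij})=0,\qquad0\le y(a_i)\le\alpha,\qquad0\le y(b_{i-1})\le B\qquad\text{for all }i,j,
\]
and $g_0=\infty$ elsewhere. We obtain $f$ and $g$ from $f_0$ and $g_0$ by adding one switch for each $1\le i<N$.

\emph{Variant I} ($\mu=\ell$). Add $-H(x(a_i)+x(b_i))$ to $f_0$.

\emph{Variant II} (separable class, $\ell<\mu\le\ell h$). Let $(Ax)(z_i)=x(a_i)+x(b_i)+\kappa x(z_i)$, and add $-H(y(z_i))$ to $g_0$.

\emph{Variant III} (class of all $g$, $\ell<\mu\le\ell h^2$). Add to $g_0$ the constraint $|y(z_i)|\le W$ and the term
\begin{equation}\label{eq:decoy}
-\big(1-y(z_i)^2/W^2\big)H\big(y(a_i)+y(b_i)\big)-2\gamma\,y(z_i)^2 .
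\end{equation}
Here, $W$ is large enough that $W\ge8\eps/\ell$, $3P/W\le\gamma$ and $2P(\alpha+B)/W^2\le\gamma$. The coordinate $z_i$ prevents a long proximal step from revealing the switch.

\subsection{Verifying the Assumptions}

Each row and column of $C$ has absolute sum at most $2$, so $\|C\|\le2$. It follows that $\|A\|^2\le6$ and $\|A^{-1}\|^2\le6/\kappa^2$. Hence, the singular values of $A$ lie in $[\sigma,3]$. In all variants, $\nabla f$ is $\ell$-Lipschitz.

In Variant~I, $g$ is convex and separable. In Variant~II, it is separable and $\gamma$-weakly convex. In Variant~III, the diagonal blocks of the Hessian of (\ref{eq:decoy}) are at least $-2\gamma I$ and $-4\gamma$, and the off-diagonal block has norm at most $3P/W\le\gamma$. Thus, $g$ is $5\gamma$-weakly convex. In the last two variants, $5\gamma\le\mu/9\le\omega$.

Let $x_0=0$, so that $F(x_0)=0$. If $F(x)$ is finite, then
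\[
x(b_{i-1})=x(a_i)-\sqrt k\,\kappa\sum_jx(r_{ij})\le\alpha+\sqrt k\,\kappa\sum_j|x(r_{ij})|.
\]
Switch $i$, together with $\frac\ell2x(z_i)^2$, contributes at least $-P(\alpha+x(b_i))-P^2\kappa^2/(2\ell)$. This uses $H(t)\le P\max\{t,0\}$ and, in Variant~III, $4\gamma\kappa^2\le\ell/2$. Minimizing over the link coordinates gives
\[
F_*\ge-N\Big(2P\alpha+\frac{(k^2+1)P^2\kappa^2}{2\ell}\Big)\ge-N\,\frac{(4000+324)P^2}{\mu}\ge-\Delta .
\]

\subsection{Every KKT Point Reaches the End of the Chain}

Let $(x,y,u)$ be an $\eps$-KKT point. We show that $y(a_N)=\alpha$. Write $E=\nabla f(x)+A^Tu$, so that $\|E\|\le\eps$ and $\|Ax-y\|\le\kappa\eps/(3\ell)$. Let $\pi_i\ge0$ be the value of $H'$ at the argument of switch $i$, multiplied by $1-y(z_i)^2/W^2$ in Variant~III. Put $\pi_0=P$ and $\pi_N=0$. First, we claim that
\begin{equation}\label{eq:switch}
y(a_i)=\alpha\quad\Longrightarrow\quad\pi_i\ge P/2=4\eps\qquad(1\le i<N).
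\end{equation}

In Variant~II, $E(z_i)=\ell x(z_i)-\kappa\pi_i$, so $x(z_i)\ge-\eps/\ell$. Hence, in Variants I and II, the argument of $H$ is at least $y(a_i)+y(b_i)-2\kappa\eps/\ell$. As $\mu\le\ell h$, we have $2\kappa\eps/\ell\le18\eps/\mu\le P/\gamma$. The argument is thus at least $P/\gamma$, and $\pi_i=P$.

In Variant~III, $u(z_i)y(z_i)\ge-4\gamma y(z_i)^2$ and $E(z_i)=\ell x(z_i)+\kappa u(z_i)$. Therefore, $(\ell/\kappa-4\gamma\kappa)|y(z_i)|\le2\eps$, and so $|y(z_i)|\le4\eps/\ell\le W/2$. This gives $\pi_i\ge3P/4$, and proves (\ref{eq:switch}).

Next, write $u_{ij}=u(r_{ij})$. In all variants,
\begin{align*}
E(a_i)&=n_i-\pi_i-u_{ik}/\sqrt k,& E(\xi_{ij})&=u_{i,j+1}-u_{ij},\\
E(b_{i-1})&=n_i'-\pi_{i-1}+u_{i1}/\sqrt k,& E(r_{ij})&=\ell x(r_{ij})+\kappa u_{ij}.
\end{align*}
Here, the normal components satisfy $n_i\le0$ unless $y(a_i)=\alpha$, and $n_i'\le0$ unless $y(b_{i-1})=B$.

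Suppose that $y(a_i)<\alpha$. The formula for $E(a_i)$ gives $u_{ik}\le\sqrt k\eps$. By the formula for $E(\xi_{ij})$ and the Cauchy--Schwarz inequality, $u_{ij}\le2\sqrt k\eps$ for all $j$. Then $x(r_{ij})\ge-3\sqrt k\eps/\ell$. Since $y(r_{ij})=0$, we get $x(\xi_{i,j-1})-x(\xi_{ij})\le4\sqrt k\eps/\ell$. Summing over $j$ gives $x(b_{i-1})\le x(a_i)+4k^2\eps/\ell$, and hence $y(b_{i-1})<B$. The formula for $E(b_{i-1})$ now gives $\pi_{i-1}\le3\eps$.

For $i=1$, this is impossible. For $i>1$, it implies $y(a_{i-1})<\alpha$ by (\ref{eq:switch}). By induction on $i$, we conclude that $y(a_N)=\alpha$.

\subsection{Each $c$-Call Advances by at Most One Level}

Assign level $2ki$ to $a_i$ and $b_i$, level $2k(i-1)+2j$ to $\xi_{ij}$, and level $2k(i-1)+2j-1$ to $r_{ij}$. The coordinate $z_i$ has level $2ki$ in Variant~II, and level $0$ otherwise. The level of a vector is the largest level in its support, or $0$ for the zero vector. Multiplication by $A$ or $A^T$ raises the level by at most one, and $\nabla f$ does not raise it.

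In Variants I and II, only $b_0$ is known from the start, because $\rho>\gamma$. A zero-respecting algorithm thus needs $2kN$ $c$-calls before it can output $y(a_N)\ne0$. Since $2kN\ge h\sqrt{\ell\mu}\,\Delta/(C_0\eps^2)$, part~2 follows.

For part~1, we use Variant I or III. A $g$-call does not raise the level either. This is clear in Variant~I. In Variant~III, consider a block $(a_i,b_i,z_i)$ in which the submitted vector vanishes at $a_i$ and $b_i$.
\begin{itemize}
\item If $\tau>2\gamma$, the bound $H(a+b)\le\gamma(a^2+b^2)$ shows that every minimizer has $y(a_i)=y(b_i)=0$.
\item If $\tau\le2\gamma$, the second derivative of the proximal objective in $y(z_i)$ is at most $\tau-4\gamma+\gamma<0$. Every minimizer then has $|y(z_i)|=W$. The coefficient of $H$ vanishes there, and again $y(a_i)=y(b_i)=0$.
\end{itemize}

Now, fix a deterministic algorithm that makes at most $T$ calls, of which fewer than $2kN$ are $c$-calls. Let $d_0$ be the dimension of the construction, and let $Z\in\R^{(d_0+3T+1)\times d_0}$ have orthonormal columns. Define
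\[
\bar f(x)=f(Z^Tx),\qquad\bar g(y)=g(Z^Ty),\qquad\bar A=I+Z(A-I)Z^T .
\]
This problem satisfies the same assumptions. Multiplication by $Z^T$ maps its $\eps$-KKT points to $\eps$-KKT points of the original problem. A $g$-call at $z$ can be answered by $z+Z(y-Z^Tz)$, where $y$ is a minimizer for $g$ at $Z^Tz$.

Choose the columns of $Z$ as the algorithm runs. Fix those of level $0$ at the start. When the $j$th $c$-call is submitted, fix those of level $j$, orthogonal to the earlier columns and to all vectors submitted so far. At the end, fix the remaining columns in the same way, and also orthogonal to the output $y$. There are enough dimensions, as each call submits at most three vectors. By the level properties above, every answer involves only columns that were fixed when it was given. The answers are therefore correct for the final $Z$. However, $(Z^Ty)(a_N)=0$, so the output is not an $\eps$-KKT point. \qed

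\end{document}
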